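# Limits of basis function selection for factored Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming (ALP) fits a linear value function to a factored Markov decision process (MDP) cheaply, but often with a larger Bellman error than max-norm approximate policy iteration (API). Patrascu et al. (2002) tried to close this gap by adding basis functions, and left two questions: *How many basis functions does ALP need to match API?* and *Why can more of them make the Bellman error worse?* We give worst-case answers for ALP with uniform state weights on $n$ binary variables.

For each fixed $h\ge1$ and discount $\gamma\ge3/4$, we construct an MDP on which API has Bellman error at most $1/2$ using functions of $2h+1$ variables. On the same MDP, ALP has Bellman error $\Omega(\max\{1,n/D^2\}^h/(1-\gamma))$ for *every* basis of functions of at most $D<n$ variables, whatever their number. This is tight for constant $D\ge2h+1$. For XOR bases of unrestricted domain size, we give an MDP on which API uses $n+1$ functions and ALP needs at least $2^{n-1}$ to come within a factor $2/(1-\gamma)$. Finally, on a two-action MDP, adding XOR functions in order of domain size reduces the $L_1$ error while driving the Bellman error up to $2^{\Omega(n)}$.

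## 1 Introduction

A factored MDP has exponentially many states, so its value function is usually approximated by a weighted sum of basis functions that each depend on a few state variables. Two standard methods choose the weights. ALP (Schweitzer & Seidmann 1985) solves one linear program, which minimizes an $L_1$ error. API (Guestrin et al. 2003) solves a sequence of linear programs, each minimizing the largest residual of one policy.

Patrascu et al. (2002) found API much slower than ALP but clearly better in Bellman error. They therefore proposed growing the ALP basis greedily, with XOR functions or with optimized tables. This lowered the $L_1$ error, but it did not reach the accuracy of API, and the Bellman error sometimes rose, an effect they called over-fitting. They closed by asking how many basis functions would make ALP competitive.

Later theory has mostly treated the basis as given. The weighted $L_1$ error of ALP is at most $2/(1-\gamma)$ times the best max-norm error in the span (de Farias & Van Roy 2003). The dependence on $\gamma$ can be tight (Petrik & Zilberstein 2009), and related bounds hold for relaxed programs (Lakshminarayanan, Bhatnagar, & Szepesvári 2018). The weakness of $L_1$ guarantees has motivated direct minimization of Bellman error (Petrik & Zilberstein 2011). Recent work also adapts the state weights (Li et al. 2026) or learns the basis (Fathi & Lee 2026). Petrik et al. (2010) analyze over-fitting caused by sampling the constraints, whereas the programs here keep every constraint. Allender et al. (2002) show that good succinct approximations may not exist at all. We know of no earlier lower bound that applies to every choice of local basis when a good approximation exists and API finds it.

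We prove three results for ALP with uniform state weights, the version studied by Patrascu et al.

- For $\gamma\ge3/4$, no basis of bounded domain size improves the worst-case gap by more than a constant factor. The gap is $\Theta(n^h/(1-\gamma))$ when API uses domains of size $2h+1\ge3$ (Theorem 1).
- When API uses the singleton basis, ALP can need half of all $2^n$ XOR functions. With $2^{o(n)}$ of them, the best possible guarantee is a factor $(4-o(1))/(1-\gamma)$ (Theorem 2).
- On a two-action MDP, every feasible value function with small domains and small $L_1$ error has a very large Bellman error (Theorems 3 and 4). No scoring rule can prevent this over-fitting.

## 2 Background

States are vectors $s\in\{0,1\}^n$, and $|s|$ is the number of ones. We write $\mathbf 0$ for the all-zero state and call $s$ a *unit state* if $|s|=1$. Unless stated otherwise, $\mathbb E$ and $\Pr$ refer to a uniform state. The discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

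Let $(P_av)(s)$ be the expected value of $v$ after taking action $a$ in state $s$. Put $B^av=R(\cdot,a)+\gamma P_av$ and $B^*v=\max_aB^av$, and let $V^*$ be the fixed point of $B^*$. The *slack* of $v$ at $(s,a)$ is $v(s)-(B^av)(s)$. The *residual* at $s$ is the least slack there. The *Bellman error* is
$$\operatorname{err}(v)=\|v-B^*v\|_\infty .$$
We use the standard fact that, for constants $\alpha$ and $\beta$,
$$\alpha\le v-B^*v\le\beta\quad\Longrightarrow\quad H\alpha\le v-V^*\le H\beta. \tag{1}$$

### 2.1 Factored MDPs and bases

In a factored MDP each reward is a sum of functions of few variables, and the next-state variables are independent given a few parents each. In all our examples a variable has no parent other than itself.

The *XOR functions* $\chi_T(s)=\prod_{l\in T}(-1)^{s_l}$ are orthonormal, and we write $\hat v(T)=\mathbb E[v\chi_T]$. Let $\mathcal P_D$ be the span of those with $|T|\le D$. It is the space of multilinear polynomials of degree at most $D$, and it contains every table whose *domain* has at most $D$ variables. Every basis is assumed to contain the constant function. "The basis $\mathcal P_d$" means any basis of that space, so $\mathcal P_1$ is the singleton basis.

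We often use the sum of signs $x(s)=n-2|s|$, whose moments satisfy
$$\mathbb E\,x^{2j}\le(2j-1)!!\;n^j\le(jn)^j. \tag{2}$$

### 2.2 The two methods

A function $v$ is *feasible* if all its slacks are nonnegative. By (1), it then satisfies $v\ge V^*$.

**ALP:** Minimize $\mathbb Ev$ over the feasible $v$ in the span of the basis. We call any minimizer an *ALP solution*.

**API:** Start with $v=0$. Repeatedly take a greedy policy $\pi$ for $v$, and replace $v$ by a function in the span that minimizes $\max_s|v(s)-(B^{\pi(s)}v)(s)|$.

We say that API *attains* $\delta$ if every iterate after the initial one has Bellman error at most $\delta$. In our examples API solves the same linear program at every iteration, so convergence is not an issue.

### 2.3 Approximation error

The following simple bound describes ALP without any basis selection. It is the benchmark for our lower bounds.

**Proposition 1** If $v$ is an ALP solution on $\mathcal P_d$, then every $u\in\mathcal P_d$ satisfies
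$$\operatorname{err}(v)\le4H(2n)^{\lfloor d/2\rfloor}\operatorname{err}(u).$$

*Proof.* There is a multiset of at most $\kappa=2(2n)^{\lfloor d/2\rfloor}$ states on which any $d$ variables are uniformly distributed (Alon, Babai, & Itai 1986). Adding a fixed vector modulo 2 makes it contain any given state. Every $p\in\mathcal P_d$ has average $\mathbb Ep$ on it, so $p\ge0$ implies $\max p\le\kappa\,\mathbb Ep$.

Let $\varepsilon=\operatorname{err}(u)$ and $p=v-u+H\varepsilon$. By (1), $u-H\varepsilon\le V^*\le v$, so $p\ge0$. The function $u+H\varepsilon$ is feasible, so $\mathbb Ep\le2H\varepsilon$. Finally $B^*v\ge V^*\ge u-H\varepsilon$, and hence $0\le v-B^*v\le p\le2\kappa H\varepsilon$. ∎

## 3 Matching the Bellman error of API

One might hope to beat Proposition 1 with a larger or better basis. Our main result rules this out for bounded domains, even if the tables are chosen with full knowledge of the MDP and unlimited computation.

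**Theorem 1** For each integer $h\ge1$ there are $c_h>0$ and $n_h$ such that the following holds for all $n\ge n_h$ and $\gamma\in[3/4,1)$. There is a factored MDP, with at most $3n$ actions and rewards in $\mathcal P_{2h+1}$, on which API with the basis $\mathcal P_{2h+1}$ attains $1/2$. On this MDP, for every $1\le D<n$, every ALP solution $v$ on every basis contained in $\mathcal P_D$ satisfies
$$\operatorname{err}(v)\ \ge\ H\cdot\max\Big\{\frac18,\ c_h\Big(\frac n{D^2}\Big)^h\Big\}.$$

By Proposition 1, ALP on $\mathcal P_{2h+1}$ has Bellman error at most $2H(2n)^h$ on this MDP. So for fixed $D\ge2h+1$ the best basis gives $\Theta(Hn^h)$. Tables of polynomial size have $D=O(\log n)$ and can gain only a polylogarithmic factor. An error of $O(H)$ requires a table with $2^{\Omega(\sqrt n)}$ entries. An error below $H/8$ requires a table over all $n$ variables.

### 3.1 Constructing the examples

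The examples of this section share one form. Each action $a$ has a transition model, a *base reward* $r_a(s)$, and a *guard* $G_a(s)$ with nonnegative integer values. The action is *permitted* at $s$ if $G_a(s)=0$, and *forbidden* otherwise. Given a *potential* $f\ge0$ with $f(\mathbf 0)=0$, and constants $M,\Lambda>0$, define
$$R(s,a)=r_a(s)-\Lambda G_a(s)+M(f-\gamma P_af)(s).$$
Forbidden actions are thus available, but heavily penalized. The last term is potential-based shaping (Ng, Harada, & Russell 1999). If we write $v=Mf+g$, the slack of $v$ at $(s,a)$ is
$$g(s)-r_a(s)-\gamma(P_ag)(s)+\Lambda G_a(s). \tag{3}$$

There are two kinds of action.

- *Ordinary actions.* At least one is permitted at each state $s$. All those permitted at $s$ have the same base reward $r(s)\in[0,1]$ and the same deterministic successor $\tau(s)\in\{s,\mathbf 0\}$.
- *Jumps.* These have base reward $-2H$ and are permitted only at states with $\tau(s)=\mathbf 0$.

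We always choose $M$ first and $\Lambda$ last. For fixed $h$, values polynomial in $n$ and $H$ suffice.

**Lemma 1** If $\Lambda$ is large enough, API attains $1/2$ on any basis whose span contains $f$.

*Proof.* A greedy action maximizes the score $r_a+\gamma P_ag-\Lambda G_a$. Initially $g=-Mf$. Forbidden actions lose when $\Lambda$ is large. A permitted jump scores at most $-2H$, while a permitted ordinary action at the same state scores at least $0$. So the greedy policy uses permitted ordinary actions.

For such a policy, the constant $g=H/2$ has slacks in $[-1/2,1/2]$. The next iterate therefore satisfies $|g-r-\gamma\,g\circ\tau|\le1/2$, which gives $-H/2\le g\le3H/2$. A jump now scores at most $-2H+3\gamma H/2$. This is less than $-\gamma H/2$, a lower bound on the permitted ordinary score. Forbidden actions again lose. So the greedy policy again uses permitted ordinary actions, the Bellman error is at most $1/2$, and the argument repeats. ∎

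We also need a discrete form of Markov's inequality, due to Ehlich and Zeller and to Rivlin and Cheney (see Nisan & Szegedy 1994).

**Lemma 2** Let $p$ be a real polynomial of degree at most $D$, and let $J\ge2D^2$. If $0\le p(j)\le b$ for $j=0,\dots,J$, then $|p'|\le2D^2b/J$ on $[0,J]$.

*Proof.* Let $b'=\max_{[0,J]}|p'|$. Then $|p-b/2|\le(b+b')/2$ on $[0,J]$. Markov's inequality, $\max|q'|\le(2D^2/J)\max|q|$ on this interval for $\deg q\le D$, gives $b'\le D^2(b+b')/J\le D^2b/J+b'/2$. ∎

### 3.2 Arbitrary bases

The idea is to choose $f$ so that, on any basis, optimality forces $g(\mathbf 0)=0$. Feasibility forces $g\ge H$ on a block of neighbors of $\mathbf 0$. A low-degree polynomial that rises so steeply must be larger somewhere else by a factor of order $n/D^2$. Jumps carry this larger value back to another block of neighbors of $\mathbf 0$, and the growth repeats $h$ times.

*Proof of Theorem 1.* Throughout, $n$ is large in terms of $h$.

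**The MDP.** Let $m=\lfloor n/h\rfloor$, $J=\lfloor m/400\rfloor$ and $\lambda=4J$. Fix disjoint blocks $I_1,\dots,I_h$ of $m$ variables, and let $N_i(s)$ count the ones in $I_i$. Define
$$\varphi(j)=j\Big(1-\frac{2j}n\Big)^2+\frac j{2n},\qquad f(s)=\varphi(|s|)+\Big(\frac{x(s)}n\Big)^{2h}\sum_{i=2}^h\lambda^{i-1}N_i(s).$$
Then $f\in\mathcal P_{2h+1}$, $f\ge0$ and $f(\mathbf 0)=0$.

Call $s$ *paying* if it is a unit state of block $I_1$, or if $|s|\ge3$ is odd and $\varphi(|s|)\ge0.8$. At paying states put $r(s)=1$ and $\tau(s)=s$. At all other states put $r(s)=0$ and $\tau(s)=\mathbf 0$.

We implement this with $2n$ ordinary actions. Each has constant base reward $0$ or $1$, and either keeps the state or resets it. There is one for each $j\in\{0,2,3,\dots,n\}$, with guard $(|s|-j)^2$. There is one for each unit state, with guard the Hamming distance to that state.

For $1\le i<h$ and $0\le j\le J$ there is a jump $(i,j)$. Its guard is $(|s|-1)^2+|s|-N_{i+1}(s)$, so it is permitted exactly at the unit states of $I_{i+1}$. It sets each variable of $I_i$ to one independently with probability $j/m$, and sets all other variables to zero.

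Put $K=H(Hn^h+1)$ and $M=100HK$, and take $\Lambda\ge3K$ large enough for Lemma 1. All rewards lie in $\mathcal P_{2h+1}$, and Lemma 1 gives the claim about API.

**Step 1: two properties of the potential.** We show that
$$\mathbb Ef\le0.76, \tag{4}$$
$$(f-\gamma P_af)(s)\ge0.8(1-\gamma)\quad\text{whenever $s\ne\mathbf 0$ and $a$ is permitted at $s$.} \tag{5}$$

Complementing all variables preserves $x^2$, and replaces $|s|$ by $n-|s|$ and $N_i$ by $m-N_i$. Hence $\mathbb E\varphi(|s|)=\frac n2\cdot\frac1n+\frac14=\frac34$. The second term of $f$ is absent if $h=1$. For $h\ge2$, (2) gives $\mathbb E(x/n)^{2h}\le m^{-h}$, so the mean of that term is at most
$$\frac m2\cdot m^{-h}\cdot2\lambda^{h-1}=(\lambda/m)^{h-1}\le0.01 .$$
This proves (4).

The function $j(1-2j/n)^2$ is log-concave on $[1,0.4n]$ and at least $0.8$ at both endpoints. So $\varphi\ge0.8$ on that interval. For $j\ge0.4n$ we have $\varphi(j)\ge j/(2n)\ge0.2$. Now (5) has three cases.

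- At a paying state the left side is $(1-\gamma)f(s)\ge0.8(1-\gamma)$.
- For a reset it is $f(s)\ge0.2\ge0.8(1-\gamma)$, because $\gamma\ge3/4$.
- For a jump $(i,j)$ we have $f(s)\ge(1-2/n)^{2h}\lambda^i\ge0.8\lambda^i$. A state $s'$ supported on $I_i$ has $f(s')\le2\lambda^{i-1}|s'|$, so $P_af\le2\lambda^{i-1}J=\lambda^i/2$. The left side is at least $0.3\lambda\ge1$.

**Step 2: a priori bounds.** Let $v=Mf+g$ be an ALP solution on a basis in $\mathcal P_D$, and let $\beta=\operatorname{err}(v)$. We may assume $\beta\le Hn^h$, since otherwise there is nothing to prove. We may also assume $D\ge2h+1$, which changes $c_h$ by at most a factor $(2h+1)^{2h}$. Then $g\in\mathcal P_D$.

Feasibility gives $g\ge r+\gamma\,g\circ\tau$. Hence $g\ge0$ everywhere and $g\ge H$ at paying states. At a state maximizing $g$, every slack (3) is at least $(1-\gamma)\max g-1$. So $\max g\le H(\beta+1)\le K$. In particular, every forbidden action has slack at least $\Lambda-1-K>\beta$.

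**Step 3: optimality forces $g(\mathbf 0)=0$.** Suppose $g(\mathbf 0)>0$. The one action permitted at $\mathbf 0$ has slack $(1-\gamma)g(\mathbf 0)>0$. So every pair $(s,a)$ with zero slack is covered by (5). Consider
$$v_\delta=v+\delta\,(v-\mathbb Ev-1).$$
This function lies in the span of the basis, and $\mathbb Ev_\delta=\mathbb Ev-\delta$. At a pair where $v$ has zero slack, the slack of $v_\delta$ is $\delta$ times
$$
\begin{aligned}
(v-\gamma P_av)(s)-(1-\gamma)(\mathbb Ev+1)&\ge0.8(1-\gamma)M-K-(1-\gamma)(0.76M+K+1)\\
&\ge4K-2K-1>0 .
\end{aligned}
$$
All other slacks stay positive for small $\delta>0$. Then $v_\delta$ is feasible and has a smaller objective than $v$, a contradiction.

At a state with $|s|$ even, the only permitted action is a reset, and its slack is now $g(s)$. Forbidden actions have slack above $\beta$, so
$$0\le g(s)\le\beta\qquad\text{whenever $|s|$ is even.} \tag{6}$$

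**Step 4: the bound $H/8$.** Since $D<n$, the function $g$ is orthogonal to $(-1)^{|s|}$. By (6),
$$\beta\ge\mathbb E\big[g\bigm||s|\text{ even}\big]=\mathbb E\big[g\bigm||s|\text{ odd}\big]\ge H\Pr\big[s\text{ is paying}\bigm||s|\text{ odd}\big].$$
If $x(s)\le-1.05\sqrt n$, then $\varphi(|s|)\ge1.05^2/2+1/4>0.8$. Conditioning on parity leaves the first $n-1$ variables uniform. By the central limit theorem, the conditional probability of $x\le-1.05\sqrt n$ tends to $0.146\ldots$ Thus $\beta\ge H/8$ for large $n$.

**Step 5: amplification.** Let $\theta=J/(2D^2)$, and suppose first that $\theta\ge8$. Let $\mu_i$ be the average of $g$ over the unit states of $I_i$. Then $\mu_1\ge H$.

Fix $i<h$ and assume $\mu_i\ge H$. Let $p(j)$ be the expected value of $g$ after the jump $(i,j)$. It is obtained from the multilinear polynomial $g$ by substituting $j/m$ for the variables of $I_i$ and zero for the others. So $p$ has degree at most $D$ and is nonnegative on $[0,J]$. Also $p'(0)=\mu_i-g(\mathbf 0)=\mu_i$.

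By Lemma 2, some $j\in\{0,\dots,J\}$ has $p(j)\ge\theta\mu_i$. Feasibility for this jump at the unit states of $I_{i+1}$ gives
$$\mu_{i+1}\ge\gamma\theta\mu_i-2H\ge(3\theta/4-2)\,\mu_i\ge(\theta/2)\,\mu_i .$$
By induction, $\mu_h\ge(\theta/2)^{h-1}H$.

Finally, let $q(j)$ be the average of $g$ over the states that have $j$ ones, all in $I_h$. A monomial of degree $\ell$ in that block averages to $\binom j\ell/\binom m\ell$, so $q$ is a polynomial of degree at most $D$ (Minsky & Papert 1969). By (6), $0\le q(2j)\le\beta$ for $j=0,\dots,J$. Applying Lemma 2 to $j\mapsto q(2j)$ gives
$$\mu_h=q(1)-q(0)\le\beta/(2\theta).$$
Therefore $\beta\ge(\theta/2)^hH$.

If instead $\theta<8$, we use Step 4. In both cases $\beta\ge(H/8)(\theta/8)^h$. Since $J\ge n/(800h)$ for large $n$, the theorem follows. ∎

### 3.3 XOR bases

For XOR bases we can count basis functions directly, with no limit on their domains. We can also treat every discount factor, and the singleton basis used for API by Patrascu et al.

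**Theorem 2** Let $\gamma\in[0,1)$ and $n\ge2$.

(a) There is a factored MDP with $n+1$ actions and rewards in $\mathcal P_1$ on which API with the singleton basis attains $1/2$, while every ALP solution on every basis of fewer than $2^{n-1}$ XOR functions has Bellman error greater than $H$.

(b) Let $h\ge0$ and $k\ge1$ be integers with $t=\lceil\sqrt{2n\ln(5k)}\,\rceil<n$. There is a factored MDP with $n+1$ actions and rewards in $\mathcal P_{\max\{2,2h+1\}}$ on which API with $\mathcal P_{2h+1}$ attains $1/2$, while every ALP solution on every basis of at most $k$ XOR functions has Bellman error at least
$$\frac{2H}{1+t/n}\Big(\frac nt\Big)^{2h}.$$

*Proof.* In both parts we choose a potential $f$ and a set $W\ni\mathbf 0$ on which $f\le1$. On $W$ put $r(s)=f(s)$ and $\tau(s)=s$. Off $W$ put $r(s)=0$ and $\tau(s)=\mathbf 0$. There are no jumps.

For large $\Lambda$, Lemma 1 applies, and (3) shows that $V^*=Mf+Hf\mathbf 1_W$. It also shows that $v_0=(M+H)f$ is feasible, with Bellman error
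$$\beta_0=H\max_{s\notin W}f(s).$$
We claim that, for large $M$, every ALP solution $v$ on at most $k$ XOR functions has $\operatorname{err}(v)\ge\beta_0$, provided that $2k\Pr[s\notin W]<1$.

Suppose first that the basis omits some $\chi_T$ with $\hat f(T)\ne0$. Then $\|v-Mf\|_\infty\ge M|\hat f(T)|$. By (1), $\operatorname{err}(v)\ge M|\hat f(T)|/H-1$. We choose $M$ so that this exceeds $\beta_0$ for all such $T$.

Otherwise $v_0$ lies in the span, and we put $u=v-v_0$. Optimality gives $\mathbb Eu\le0$. On $W$ we have $v_0=V^*$, so $u\ge0$ there. Moreover $\|u\|_\infty\le\sum_T|\hat u(T)|\le k\,\mathbb E|u|$. Hence
$$\mathbb E|u|\le2\,\mathbb E\max\{-u,0\}\le2k\Pr[s\notin W]\;\mathbb E|u|,$$
which forces $u=0$ and proves the claim. This last step is the $L_1$ uncertainty argument of Donoho and Stark (1989), who credit the phenomenon to Logan.

For (a), let $f=|s|/(n-1)$, and let $W$ contain every state except the all-one state. For each variable $l$, one action keeps the state, with base reward $f$ and guard $s_l$. One more action resets the state, with base reward $0$ and guard $n-|s|$. Then $\Pr[s\notin W]=2^{-n}$ and $\beta_0=Hn/(n-1)$.

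For (b), let
$$f=\frac{2|s|}{n+t}\Big(\frac xt\Big)^{2h},\qquad W=\{s:|x(s)|\le t\}\cup\{\mathbf 0\}.$$
Both depend only on $|s|$, so we use one action for each $j=0,\dots,n$, with guard $(|s|-j)^2$. Hoeffding's inequality gives $\Pr[s\notin W]\le2e^{-t^2/(2n)}\le2/(5k)$. Evaluating $f$ at the all-one state gives the stated bound. ∎

Take $h=0$ and $n+1\le k=2^{o(n)}$ in part (b). Then every XOR basis of size at most $k$ gives Bellman error at least $(2-o(1))H$, while the singleton basis gives at most $2H$. So the constant $4$ in Proposition 1 is asymptotically exact for $d=1$, and subexponentially many XOR functions cannot lower it.

## 4 Over-fitting the $L_1$ error

We now show that added basis functions can do great harm, on an MDP with no guards and no shaping. Let $n$ be even and $\gamma\in[0,1)$. Each variable flips independently with the same fixed probability at every step, whatever the action. There are two actions $a=\pm1$, with reward
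$$R(s,a)=a\,x(s)/\sqrt n .$$
The agent simply bets on which value holds the majority.

Let $P$ be the transition operator, let $y=|x|/\sqrt n$, and associate with $v$ the function $u=v-\gamma Pv$. Each $\chi_T$ is an eigenfunction of $P$, so $v\mapsto u$ is a bijection of every $\mathcal P_D$. The residual of $v$ is $u-y$. For feasible $v$, the normalized $L_1$ error is
$$L(v)=(1-\gamma)\,\mathbb E|v-V^*|=\mathbb E(u-y).$$
The greedy actions do not depend on $v$, so API attains $\sqrt n/2$ on every basis. ALP on the constant basis has Bellman error $\sqrt n$.

### 4.1 The cost of a small $L_1$ error

Known lower bounds for $L_1$ polynomial approximation, such as those of Bun and Steinke (2015), concern the degree. We need a lower bound on the size of the approximant, valid even when its degree is far above the minimum. We obtain one from the three-circles theorem, a tool used in a similar way for population recovery (De, O'Donnell, & Servedio 2020).

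**Theorem 3** On the two-action MDP, let $m$ be a real number with $100\le m\le n/4$, and let $1\le D\le\sqrt{mn}/20$. Every feasible $v\in\mathcal P_D$ with $L(v)\le1/(8m)$ satisfies
$$\operatorname{err}(v)\ \ge\ \Big(\frac{\sqrt{mn}}{4D}\Big)^{m/5}-\sqrt n .$$

*Proof.* Put $\omega=\sqrt{m/n}\le1/2$. We first show that $y$ correlates with $\cos\omega x$. Let $\psi(\theta)=\mathbb E\cos\theta x=\cos^n\theta\ge0$. The identity
$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\theta x}{\theta^2}\,d\theta \tag{7}$$
gives
$$-\mathbb E\big[|x|\cos\omega x\big]=\frac2\pi\int_0^\infty\frac{\frac12\psi(\omega+\theta)+\frac12\psi(\omega-\theta)-\psi(\omega)}{\theta^2}\,d\theta .$$
We bound the integral in three parts.

- The second derivative $\psi''(\theta)=n\cos^{n-2}\theta\,(n\sin^2\theta-1)$ is nonnegative on $[\omega/2,3\omega/2]$. So the range $\theta\le\omega/2$ contributes at least zero.
- On $\theta\ge\omega/2$, the negative term contributes at least $-2e^{-m/2}/\omega$, because $\cos\omega\le e^{-\omega^2/2}$.
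- On $[\omega-n^{-1/2},\omega]$ we have $\psi(\omega-\theta)\ge1-n(\omega-\theta)^2/2$. So the positive terms on $\theta\ge\omega/2$ contribute at least $5/(12\sqrt n\,\omega^2)$.

Dividing by $\sqrt n$, we obtain
$$-\mathbb E[y\cos\omega x]\ge\frac2{\pi m}\Big(\frac5{12}-2\sqrt m\,e^{-m/2}\Big)\ge\frac1{4m}.$$
Since $\mathbb E|u-y|\le1/(8m)$ and $\mathbb Ey\le1$, it follows that
$$\big|\mathbb E[u\cos\omega x]\big|\ge\frac1{8m},\qquad\mathbb E|u|\le2. \tag{8}$$

Now consider the polynomial
$$Q(z)=\sum_T\hat u(T)(\mathrm iz)^{|T|}=\mathbb E\Big[u(s)\prod_{l=1}^n\big(1+\mathrm iz(-1)^{s_l}\big)\Big],$$
which has degree at most $D$. For real $z=\tan\theta$ with $|\theta|<\pi/2$, the product equals $(1+z^2)^{n/2}e^{\mathrm i\theta x}$. So (8) gives
$$|Q(z)|\le2e^{m/8}\ \text{ on }[-\omega/2,\omega/2],\qquad|Q(\tan\omega)|\ge\frac{e^{m/2}}{8m}. \tag{9}$$

When $\mathrm iz\in[-1,1]$ the product is a probability density, so $|Q(z)|\le\|u\|_\infty$. Bernstein's inequality states that a polynomial of degree at most $D$ bounded by $1$ on $[-1,1]$ is bounded by $(b+\sqrt{1+b^2})^D\le e^{Db}$ inside the ellipse with foci $\pm1$ and semi-minor axis $b$. That ellipse contains the disk of radius $b$ about zero. Hence
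$$|Q(z)|\le e^{D|z|}\|u\|_\infty\qquad\text{for all complex }z. \tag{10}$$

Define
$$\eta(\rho)=\ln\max_{|\zeta|=\rho}\Big|Q\Big(\frac\omega4\big(\zeta+\zeta^{-1}\big)\Big)\Big|.$$
By Hadamard's three-circles theorem, $\eta$ is convex in $\ln\rho$. Let $\rho_1>1$ solve $\frac\omega4(\rho_1+\rho_1^{-1})=\tan\omega$. Since $\omega\le\tan\omega\le1.1\,\omega$, this solution exists and $\rho_1\le4.4<e^{3/2}$.

Put $\eta_0=m/8+\ln2$. By (9) and $m\ge100$,
$$\eta(1)\le\eta_0,\qquad\eta(\rho_1)\ge m/2-\ln(8m)\ge\eta_0+0.3m .$$
Take $\rho=\sqrt{mn}/(4D)\ge5>\rho_1$. Convexity gives
$$\eta(\rho)\ge\eta_0+0.3m\,\frac{\ln\rho}{\ln\rho_1}\ge\frac m8+\frac m5\ln\rho .$$
On the other hand, (10) gives $\eta(\rho)\le D\omega\rho/2+\ln\|u\|_\infty=m/8+\ln\|u\|_\infty$. Thus $\|u\|_\infty\ge\rho^{m/5}$. The theorem follows because $\operatorname{err}(v)\ge\|u\|_\infty-\sqrt n$. ∎

Theorem 3 does not depend on how $v$ was found. It covers every combination of scoring rule, basis construction and domain strategy of Patrascu et al., as long as the domains stay within the stated size.

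### 4.2 Sequential basis selection

The sequential strategy uses all domains of size $d$ before any of size $d+1$. With XOR functions its span therefore always lies between some $\mathcal P_d$ and $\mathcal P_{d+1}$, whatever the scoring rule. Such bases do reduce the $L_1$ error, and so they must over-fit.

**Theorem 4** There are absolute constants $c,C>0$ with the following property. On the two-action MDP, let $C\le d\le cn$, and let $v$ be an ALP solution on a basis whose span lies between $\mathcal P_d$ and $\mathcal P_{d+1}$. Then
$$L(v)\le C/d\qquad\text{and}\qquad(n/d)^{cd}\le\operatorname{err}(v)\le(n/d)^{Cd}.$$

*Proof.* We construct a feasible function with small $L_1$ error by smoothing with a band-limited kernel and truncating a Taylor series, following Kane, Nelson, and Woodruff (2010). For this part we may assume $d$ is even. Put $\omega=e^{-1}\sqrt{d/n}$.

Let $Z$ have density proportional to $(\sin(z/4)/z)^4$. It is symmetric and has finite variance, and its characteristic function $\xi$ vanishes outside $[-1,1]$. For real $x$, define $F(x)=\mathbb E_Z|x+Z/\omega|$. By symmetry,
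$$F(x)-|x|=\mathbb E_Z\max\{|Z|/\omega-|x|,\,0\}\ge0 .$$
The variable $x(s)$ takes even values, each with probability at most $n^{-1/2}$. For $b\ge0$, the sum of $\max\{b-|x|,0\}$ over even $x$ is at most $b+b^2/2$. Hence
$$\mathbb E\big(F(x)-|x|\big)=O\big(n^{-1/2}\omega^{-2}\big)=O(\sqrt n/d).$$

By (7),
$$F(x)=F(0)+\frac2\pi\int_0^\omega\xi(\theta/\omega)\,\frac{1-\cos\theta x}{\theta^2}\,d\theta,$$
so $|F^{(d)}|\le\omega^{d-1}$. Let $U$ be the Taylor polynomial of $F$ at zero of degree $d-1$, plus $\omega^{d-1}x^d/d!$. Then
$$0\le U-F\le2\omega^{d-1}x^d/d! .$$
By (2), $\mathbb Ex^d/d!\le(n/2)^{d/2}/(d/2)!\le(en/d)^{d/2}$. Therefore $\mathbb E(U-F)\le2e^{-d/2}/\omega=O(\sqrt n/d)$.

The function $U(x)/\sqrt n$ lies in $\mathcal P_d$ and dominates $y$, so it corresponds to a feasible value function in $\mathcal P_d$. By optimality, $L(v)\le C_0/d$ for an absolute constant $C_0\ge1$.

Now apply Theorem 3 with $m=d/(8C_0)$ and $D=d+1$. Choose $C\ge800C_0$ and then $c$ small. The hypotheses hold, and $\sqrt{mn}/(4D)\ge(n/d)^{1/4}$. So $\operatorname{err}(v)\ge X-\sqrt n$, where $X=(n/d)^{d/(160C_0)}$. Since $d\ln(n/d)$ increases for $d\le n/e$, and $n\ge C/c$ is large, we have $X\ge(n/C)^5\ge4n$. Thus $\operatorname{err}(v)\ge\sqrt X$, which gives the lower bound.

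For the upper bound, every coefficient of $u$ satisfies $|\hat u(T)|\le\mathbb Eu\le2$. So $\operatorname{err}(v)\le\|u\|_\infty\le2\dim\mathcal P_{d+1}\le(n/d)^{Cd}$. ∎

These bases span a space of dimension $k=(n/d)^{\Theta(d)}$. Throughout the range of Theorem 4, the Bellman error therefore grows as $k^{\Theta(1)}$. It reaches $2^{\Omega(n)}$ at $d=\lfloor cn\rfloor$, although no reward exceeds $\sqrt n$ in absolute value.

The two theorems also determine the trade-off between the errors. Fix a sufficiently small $\varepsilon>0$, let $n$ grow, and allow domains of up to $n^{0.49}$ variables. The least Bellman error of a feasible function with $L(v)\le\varepsilon$ is then $n^{\Theta(1/\varepsilon)}$.

### 4.3 Observations

In every example a compact approximation exists and API finds it in one step. What fails is the uniform $L_1$ objective. Subtracting a constant from an ALP solution can at best halve its Bellman error, since its least residual is zero. The lower bounds also hold for $\|v-V^*\|_\infty$, because $V^*\le B^*v\le v$ for feasible $v$.

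The results have limits. They concern value errors and not the loss of the greedy policy, and they do not cover state weights adapted to the MDP. The rewards in Theorems 1 and 2(b) are sums of local functions, but their cost networks are dense. Those in Theorems 2(a), 3 and 4 are sums of single-variable functions. We have not determined whether Theorem 1 extends to all $\gamma$, or whether $(n/D^2)^h$ is the right dependence when $D$ grows with $n$.
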